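\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Identifiability for Product of Experts Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a product of experts (PoE) with $\ell$ independent binary latent variables, and with binary observables that are iid given the latents. Gordon, Kant, Ma, Schulman and Staicu proved that a number of observables linear in $\ell$ suffices for local identifiability. Their bound is optimal for uniform priors, and is $4\ell+1$ for general priors.

We derive both of their theorems from one Laplace expansion of the Jacobian. The argument shows: (a) With uniform priors, any $\ell+1$ moments locally identify the model. (b) With general priors, any $2\ell+1$ moments do. Both counts are optimal.
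\end{abstract}

\section{Introduction}

\paragraph{Product of experts models.}
A product of experts builds a complicated distribution by multiplying simple factors~\cite{Hinton02}. In the version considered here there is one factor for each of $\ell$ independent latent bits $U_1,\dots,U_\ell$, whose priors are $\pi_j=\Pr(U_j=1)$. Given the latents, the observable bits $X_1,X_2,\dots$ are iid with
\begin{equation}\label{model}
\Pr(X_i=1\mid U=u)=\prod_{j=1}^{\ell}\alpha_{j,u_j}.
\end{equation}
One wants to recover the parameters from the joint law of as few observables as possible. By inclusion--exclusion, knowing the law of $X_1,\dots,X_n$ is the same as knowing the \emph{moments} $q_1,\dots,q_n$, where
\[
q_n=\Pr(X_1=\dots=X_n=1).
\]
After a scaling symmetry is removed, the model has $\ell+1$ parameters if the priors are uniform and $2\ell+1$ if they are unknown. These numbers are therefore lower bounds on $n$.

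\paragraph{Algebraic mappings.}
As in~\cite{GKMSS}, a rational mapping from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is \emph{locally identifiable} if its image has dimension $d$, that is, has nonempty interior. By the inverse function theorem and Sard's theorem, this holds exactly when the Jacobian determinant is not identically zero. That determinant is a rational function, so it is then nonzero almost everywhere, and the mapping is injective near almost every point. For the same reason the choice of open domain is immaterial. We take $0<\pi_j<1$ and let the $\alpha$'s range over all positive reals.

Ignoring the product structure gives a mixture of $2^\ell$ binomials, for which $2^{\ell+1}-1$ observables suffice~\cite{Blischke64}. Gordon, Kant, Ma, Schulman and Staicu~\cite{GKMSS} brought this down to the number of parameters for uniform priors, and to $4\ell+1$ for general priors. They evaluate the Jacobian at or near roots of certain recursively defined polynomials. The uniform case takes an interlacing theorem. The general case takes a second interlacing theorem, a gcd identity, a M\"obius inversion and a quantitative perturbation argument.

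We replace all of these steps by one short induction, Lemma~\ref{key}, and obtain the following.

\medskip\noindent
\emph{Theorem~\ref{uniform}: For uniform priors, any $\ell+1$ moments locally identify the model. Hence $\ell+1$ observables are necessary and sufficient.}

\medskip\noindent
\emph{Theorem~\ref{general}: For general priors, any $2\ell+1$ moments locally identify the model. Hence $2\ell+1$ observables are necessary and sufficient.}

\medskip\noindent
Corollary~\ref{original} recovers the two main theorems of~\cite{GKMSS} in their original coordinates.

\paragraph{Related work: Hadamard products and tropical methods.}
The moment factorization, the scaling symmetry and the use of the Jacobian criterion are taken from~\cite{GKMSS}. Two further ideas come from the study of secant varieties and restricted Boltzmann machines. The first is to write the Jacobian of a hidden-variable model in terms of posterior probabilities, with a constant vector absorbing the normalization; see Mont\'ufar and Morton~\cite[Section~2]{MM17}. The second is to bound the rank of a Jacobian by keeping only its dominant terms. This is the tropical method of Draisma~\cite{Draisma08}, applied to Boltzmann machines in~\cite{CMS10,MM17}. Lemma~\ref{key} applies that idea to one variable at a time. It needs no joint limit of the parameters and no polyhedral construction. It also leaves the priors fixed, which is why it handles both theorems.

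Geometrically, the general-prior model is the $\ell$-th Hadamard (entrywise) power of the variety of secant lines to a monomial curve. Antolini, Mont\'ufar and Oneto~\cite[Theorem~4.3]{AMO25}, extending~\cite{MM17}, bound the dimension of such products from below by the dimension of a higher secant variety. The secant dimensions of curves are classical, so we regard the count $2\ell+1$ as implicit in their work and claim no priority for it. That route treats the priors as free parameters. Uniform priors lead instead to Hadamard powers of a curve, a topic studied in~\cite{ABO26}. What we offer is a single direct proof of both cases, which uses none of these results.

\section{Identifying the model when the priors are uniform}

\subsection{Preliminaries}

\paragraph{The moments.}
We keep the priors in the notation, so that the same formulas will serve in Section~\ref{sec:general}. Conditioning on $U$ in~\eqref{model} and using the independence of the latents gives
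\begin{equation}\label{factor}
q_n=\prod_{j=1}^{\ell}\bigl((1-\pi_j)\alpha_{j0}^n+\pi_j\alpha_{j1}^n\bigr).
\end{equation}

\paragraph{Symmetries.}
Permuting the latents, or relabeling the two states of one latent, preserves the moments. These symmetries form a finite group and do not affect local identifiability. There is also a continuous \emph{gauge} symmetry, which multiplies each pair $(\alpha_{j0},\alpha_{j1})$ by a number $\lambda_j>0$, where $\prod_j\lambda_j=1$. Coordinates for the model modulo this symmetry are the positive numbers
\[
g=\prod_{j=1}^{\ell}\alpha_{j0},\qquad
t_j=\frac{\alpha_{j1}}{\alpha_{j0}},\qquad
w_j=\frac{\pi_j}{1-\pi_j}.
\]
In these coordinates~\eqref{factor} reads
\begin{equation}\label{moments}
q_n=g^n\prod_{j=1}^{\ell}\frac{1+w_jt_j^n}{1+w_j}.
\end{equation}
Uniform priors correspond to $w_1=\dots=w_\ell=1$.

\begin{theorem}\label{uniform}
Let the priors be uniform, and let $N$ be any set of $\ell+1$ positive integers. Then $(g,t_1,\dots,t_\ell)\mapsto(q_n)_{n\in N}$ is locally identifiable.
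\end{theorem}

\subsection{The sequence of posteriors}

For $n\ge0$ put
\[
\theta_{nj}=\frac{w_jt_j^n}{1+w_jt_j^n}.
\]
This is the posterior probability of $U_j=1$ given $X_1=\dots=X_n=1$. For fixed $w_j>0$ it is a function of $t_j$ alone, and \emph{its power series in $t_j$ begins in degree exactly $n$}. This includes the case $n=0$, where it is the nonzero constant $\pi_j$.

Taking logarithms of the moments and of the parameters only multiplies the rows and columns of the Jacobian by positive numbers. So we may work with the logarithmic Jacobian, whose entries are, by~\eqref{moments},
\begin{equation}\label{partials}
\frac{\partial\log q_n}{\partial\log g}=n,\qquad
\frac{\partial\log q_n}{\partial\log w_j}=\theta_{nj}-\theta_{0j},\qquad
\frac{\partial\log q_n}{\partial\log t_j}=n\,\theta_{nj}.
\end{equation}

\subsection{Identifiability, one latent at a time: the method}

\begin{lemma}\label{key}
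Fix $\ell\ge0$, numbers $w_1,\dots,w_\ell>0$, and $k\in\{1,2\}$. For a set $N$ of $k(\ell+1)$ nonnegative integers, let $M_k(N)$ be the square matrix that has, for each $n\in N$, the row
\[
\begin{array}{ll}
(1,\ \theta_{n1},\ \dots,\ \theta_{n\ell}) & \text{if } k=1,\\[3pt]
(1,\ n,\ \theta_{n1},\ n\theta_{n1},\ \dots,\ \theta_{n\ell},\ n\theta_{n\ell}) & \text{if } k=2.
\end{array}
\]
Then $\det M_k(N)$ is a nonzero rational function of $t_1,\dots,t_\ell$.
\end{lemma}

\begin{proof}
Induct on $\ell$. For $\ell=0$ we have $\det M_1(\{n\})=1$, and $\det M_2(\{m,n\})=n-m\ne0$ for $m<n$.

For $\ell\ge1$, take the Laplace expansion along the last $k$ columns:
\[
\det M_k(N)=\sum_{S\subset N,\ |S|=k}\pm\,\Delta_S\,\det M_k(N\setminus S),
\]
where
\[
\Delta_{\{n\}}=\theta_{n\ell},\qquad
\Delta_{\{m,n\}}=(n-m)\,\theta_{m\ell}\,\theta_{n\ell}\quad(m<n).
\]
Each $M_k(N\setminus S)$ is a matrix of the same kind for the first $\ell-1$ latents. Its determinant does not involve $t_\ell$, and is nonzero by induction. Hence, as a power series in $t_\ell$, the term indexed by $S$ begins in degree exactly $\sum_{n\in S}n$. This degree is least for just one $S$, the set of the $k$ smallest elements of $N$. The lowest-order term therefore cannot cancel.
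\end{proof}

\begin{proof}[Proof of Theorem~\ref{uniform}]
By~\eqref{partials}, the logarithmic Jacobian is $M_1(N)$ with the row indexed by $n$ multiplied by $n\neq0$. Apply Lemma~\ref{key}.
\end{proof}

\section{Identifying the model when the priors are unknown}\label{sec:general}

\subsection{Identifiability: the Jacobian with one row added}

Each latent now contributes two columns to the Jacobian, so we use the case $k=2$ of the lemma.

\begin{theorem}\label{general}
Let $N$ be any set of $2\ell+1$ positive integers. Then $(g,w_1,t_1,\dots,w_\ell,t_\ell)\mapsto(q_n)_{n\in N}$ is locally identifiable.
\end{theorem}

\begin{proof}
The top row of $M_2(\{0\}\cup N)$ is $(1,0,\theta_{01},0,\dots,\theta_{0\ell},0)$. Subtract it from every other row. The row indexed by $n\in N$ becomes
\[
(0,\ n,\ \theta_{n1}-\theta_{01},\ n\theta_{n1},\ \dots,\ \theta_{n\ell}-\theta_{0\ell},\ n\theta_{n\ell}).
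\]
By~\eqref{partials} this is a zero followed by the corresponding row of the logarithmic Jacobian. Expanding along the first column shows that the determinant of that Jacobian equals $\det M_2(\{0\}\cup N)$. Apply Lemma~\ref{key}.
\end{proof}

Since Lemma~\ref{key} holds for each fixed $w$, we have proved slightly more. For \emph{every} choice of priors in $(0,1)^\ell$, the Jacobian is nonsingular for almost every $(t_1,\dots,t_\ell)$.

\subsection{Restricting to a fixed first moment}

It remains to translate these results into the coordinates of~\cite{GKMSS}, where $q_1$ is used up in fixing the gauge. Given a constant $\gamma>0$, the normalizations and coordinates in that paper are as follows.
\begin{itemize}
\item Uniform priors: impose $\alpha_{j0}+\alpha_{j1}=\gamma$ for all $j$, and put $a_j=\alpha_{j0}\alpha_{j1}$.
\item General priors: impose $(1-\pi_j)\alpha_{j0}+\pi_j\alpha_{j1}=\gamma$ for all $j$, and put $x_j=(\alpha_{j0}+\alpha_{j1})/2$ and $y_j=(\alpha_{j1}-\alpha_{j0})^2/4$.
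\end{itemize}
The moments are polynomials in these coordinates. Indeed, the $j$-th factor $r_n$ of~\eqref{factor} satisfies $r_n=(\alpha_{j0}+\alpha_{j1})r_{n-1}-\alpha_{j0}\alpha_{j1}r_{n-2}$, and $r_0,r_1$ are constants.

\begin{corollary}\label{original}
Fix $\gamma>0$, and let $N'$ be a set of integers greater than $1$.
\begin{enumerate}
\item[(a)] For uniform priors and $|N'|=\ell$, the mapping $(a_1,\dots,a_\ell)\mapsto(q_n)_{n\in N'}$ is locally identifiable.
\item[(b)] For general priors and $|N'|=2\ell$, the mapping $(x_1,y_1,\dots,x_\ell,y_\ell)\mapsto(q_n)_{n\in N'}$ is locally identifiable.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{uniform} or Theorem~\ref{general} with $N=\{1\}\cup N'$. The set of vectors $(q_n)_{n\in N}$ has nonempty interior, hence so does the set of vectors $(q_n/q_1^n)_{n\in N'}$. By~\eqref{factor}, these ratios do not change when any one pair $(\alpha_{j0},\alpha_{j1})$ is rescaled. All their values are therefore attained by normalized parameters. For normalized parameters $q_1$ is a positive constant, so the set of vectors $(q_n)_{n\in N'}$ that they attain also has nonempty interior.
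\end{proof}

Part (b) with $N'=\{2i,\,4i+1:1\le i\le\ell\}$ is Theorem~17 of~\cite{GKMSS}. Part (a) with $N'=\{2,\dots,\ell+1\}$ is their Theorem~1, once a shift in its indices is corrected. That theorem is printed with the moments of orders $1,\dots,\ell$. However, $q_1=(\gamma/2)^\ell$ does not depend on the $a_j$, so the $\ell$ moments must start at order $2$. Their proof, which needs a root of each moment's polynomial factor, requires the same reading.

\section*{Open questions}

Two questions raised in~\cite{GKMSS} are not addressed by this argument: whether linearly many moments determine a generic model uniquely up to its symmetries, and whether the parameters can be computed efficiently from the moments.

Lemma~\ref{key} also does not say where the Jacobian is singular. It is singular when some $t_j=1$, and when two latents have the same parameters. A description of the whole singular set, with a bound on the condition number away from it, would be a step toward identification from noisy moments.

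\end{document}
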